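# A Decidability Result for Transformable Potential Games

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A smooth exact potential game [1] can be recognized by comparing mixed partial derivatives of the utilities. That test depends on the scale in which each utility is measured, whereas best responses and pure Nash equilibria do not. The useful question is therefore whether a game acquires an exact potential when each utility is composed with an increasing function. Hicks and MacKenzie [2] call such games *transformable*. They leave open whether every ordinal potential game is transformable, and whether there is a procedure for finding the transformations. The first question has an easy negative answer, and for finite games the second is a linear program. For continuous games, the second asks us to search over arbitrary monotone functions.

This paper gives a procedure for any number of players under three assumptions. The action sets are convex semialgebraic bodies. The utilities are continuous, semialgebraic, and analytic in the interior, as polynomials and pole-free rational functions are. Finally, there is no *single-index group*, that is, no set of two or more interacting players whose utilities are all functions of one index of their own actions. We show that if such a game is transformable, then each transformation can be taken to be the integral of a semialgebraic function of bounded complexity, or a multiple of the square of one. It follows that transformability is decidable, and is characterized by finitely many polynomial equations and inequalities in the coefficients of the game.

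We also prove two limits. If one player chooses from an interval and the other from a finite set, the problem is undecidable, even for ordinal potential games whose utilities are affine in the continuous action. If single-index groups are allowed, there is no finite polynomial characterization.

Earlier work characterizes ordinal potentials through improvement paths [3] and gives necessary conditions for them in smooth games [4]. Finding an additive representation of one preference order is the subject of Debreu's theorem [5], which Root and Sadler [6] extend to a player in a network game. Our problem couples the representations of different players. For two players with scalar actions, its local form is an abelian relation of a planar 4-web. Goldberg and Lychagin [7] give differential conditions for such local relations, and Fazoli and Pereira [8] study their Liouvillian nature. The elimination method we use goes back to Abel, and automatic regularity is a known feature of these equations; see Pirio [9]. A transformation, however, must be single-valued, finite and increasing over a player's whole range of utilities, critical values included, and must serve against all opponents at once. Our main contribution is to reduce these global requirements to a finite test.

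## 2 PRELIMINARIES

Let $\Gamma=\langle N,\{A_i\},\{u_i\}\rangle$ be a game with finitely many players, and let $A=\times_i A_i$. A function $V$ is an *exact potential* if $u_i(a)-u_i(a')=V(a)-V(a')$ whenever $a,a'$ differ only in the action of $i$. It is an *ordinal potential* if the two differences always have the same sign.

A *transformation* $f=(f_i)$ consists of strictly increasing functions $f_i:u_i(A)\to\mathbb R$, not assumed continuous. We write $F_i=f_i\circ u_i$. We call $f$ *exact* if the utilities $F_i$ have an exact potential, and $\Gamma$ *transformable* if an exact $f$ exists. By [1, Corollary 2.9], $f$ is exact if and only if, for all $i\ne j$ and all fixed actions of the other players, $H=F_i-F_j$ satisfies

$$H(a_i,a_j)-H(a_i',a_j)-H(a_i,a_j')+H(a_i',a_j')=0. \tag{1}$$

For example, take $u_1=3x+y-2xy$ and $u_2=1-x+y+2xy$ on $[0,1]^2$. This game has the ordinal potential $x+y$. At the four corners, (1) would equate the negative number $f_1(0)-f_1(1)+f_1(2)-f_1(3)$ with the positive number $f_2(1)-f_2(0)+f_2(3)-f_2(2)$. So the game is not transformable.

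We call $\Gamma$ *algebraic* if each $A_i\subset\mathbb R^{d_i}$ is compact, convex and semialgebraic with nonempty interior, and each $u_i$ is continuous and semialgebraic on $A$ and real analytic on its interior $\Omega$. A *single-index group* is a set $G$ of at least two players such that

1. for each $i\in G$, $u_i$ depends on the action of every member of $G$ and of nobody else, and
2. $du_i\wedge du_j\equiv0$ for all $i,j\in G$.

There is no such group if the utilities are pairwise functionally independent. There is also none if every utility depends on every player's action and the set of feasible utility vectors has dimension at least two.

We use standard semialgebraic geometry, including effective quantifier elimination [10]. A function is *regular* if it is semialgebraic and analytic. A property holds *generically* if it holds outside a nowhere dense semialgebraic set.

To keep track of complexity, call a set or function *controlled* if it is defined by a first-order formula over $(\mathbb R,+,\cdot,<)$ whose length is bounded by a computable function of the length of the formulas defining $\Gamma$. Arbitrary real constants are allowed, and each counts as one symbol. A germ is controlled if its restriction to some ball is. Whenever we assert that something is controlled, the bound is obtained by counting the operations used. It never depends on $f$ or on the values of the constants.

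Control is preserved by arithmetic, differentiation, composition, local inversion and fixing variables. A controlled finite set has bounded cardinality. Moreover, *an analytic function on an interval is controlled as soon as one of its germs is*. Indeed, the germ satisfies a nonzero polynomial equation of bounded degree, and this equation persists on the interval. The graph is then a union of cells of a cylindrical decomposition adapted to that polynomial and that interval.

A *pair* of players $i\neq j$ is a pair $(x,y)$ of scalar coordinates, with $x$ belonging to $i$ and $y$ to $j$. Subscripts $x,y$ denote partial derivatives of functions and components of 1-forms. The pair is *active for $i$* if $u_{i,x}u_{i,y}\not\equiv0$, and likewise for $j$. It is *one-sided* if it is active for exactly one of them, whom we then take to be $i$ and call its owner. A pair active for both is *dependent* if $du_i\wedge du_j\equiv0$, and *independent* otherwise.

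A player is *active* if some pair is active for her. The utility of an inactive player ignores either her own action or all other actions. It contributes nothing to (1), so we always give her the identity transformation.

Join two active players when they have a dependent or independent pair, and call the connected classes *components*. The classes obtained from dependent pairs alone are *teams*; a team may have one member. The utilities of teammates depend on the same coordinates, so any two teammates have a dependent pair. If all pairs active for an active player $i$ are dependent, then the players who affect $u_i$ form a single-index group. Thus, *in the absence of such groups, every active player owns a one-sided pair or has an independent pair*.

For the rest of this section, $\Gamma$ is algebraic and has no single-index group.

**Proposition 1:** Let each $f_i$ be continuous, and $C^1$ outside a finite set. Then $f$ is exact if and only if, for every pair active for $i$,

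$$f_i'(u_i)\,u_{i,x}-f_j'(u_j)\,u_{j,x}\quad\text{is generically independent of }y, \tag{2}$$

where the second term is omitted for a one-sided pair.

**Proof:** Any two interior points of $A_i$ are joined in the interior by a path of segments parallel to the axes. By additivity and continuity, it suffices to check (1) on $xy$-rectangles in $\Omega$. A player for whom $(x,y)$ is not active contributes zero on these rectangles.

Differentiating (1) gives (2). Conversely, let $z$ denote the remaining coordinates. If (2) holds, then for generic $(y,y',z)$ the continuous function $x\mapsto H(x,y,z)-H(x,y',z)$ has derivative zero outside a finite set. It is therefore constant, and (1) follows by continuity. ∎

**Proposition 2:** Each active player has a controlled finite set $E_i$ such that, for every exact $f$, the function $f_i$ is analytic outside $E_i$. If $\Gamma$ is transformable, it has a continuous exact transformation.

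**Proof:** Suppose first that $i$ has an independent pair with $j$, and write $u=u_i$, $v=u_j$. Let $\Omega'$ be the dense open set where $u_xu_yv_xv_y\ne0$ and $du\wedge dv\neq0$. By (1), $\partial_x\partial_y(F_i-F_j)=0$ as a distribution. The chain rule holds for distributions pulled back by submersions [11, Section 6.1], so on $\Omega'$

$$f_i''(u)+p\,f_i'(u)=r\big(f_j''(v)+q\,f_j'(v)\big),\qquad p=\frac{u_{xy}}{u_xu_y},\quad q=\frac{v_{xy}}{v_xv_y},\quad r=\frac{v_xv_y}{u_xu_y}. \tag{3}$$

Take analytic coordinates $(u,v,\zeta)$ on a small box, and integrate (3) against a test function $\chi(v,\zeta)$ of integral one. The result is

$$f_i''+\Big(\int p\chi\,dv\,d\zeta\Big)f_i'=\int f_j(v)\big(\partial_v^2(r\chi)-\partial_v(rq\chi)\big)\,dv\,d\zeta .$$

This is a linear ordinary differential equation in $u$ with analytic data, so $f_i$ agrees almost everywhere with an analytic function. Being monotone, it agrees everywhere. Hence $f_i$ is analytic on $u(\Omega')$. That set is controlled and dense in $u(A)$, so its complement $E_i$ is controlled and finite. If $i$ owns a one-sided pair, the same argument applies with coordinates $(u,\zeta)$ and zero on the right of (3).

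Now write $f_i=\bar f_i+J_i$, where $\bar f_i$ is continuous and strictly increasing and the jump part $J_i$ takes finitely many values. For $\bar f$, the left side of (1) is a continuous function on the connected set $A\times A_i\times A_j$. It takes finitely many values and vanishes when $a_i=a_i'$. So it vanishes identically. ∎

We finish this section by defining the objects that the procedure will search for. A *density* for player $i$ is an integrable semialgebraic function $\omega_i$ on $u_i(A)$ that is positive outside a finite set. Let $C$ be a component.

A *linear certificate* for $C$ consists of densities $\omega_i$, $i\in C$, such that (2) holds with $\omega$ in place of $f'$ for every pair active for a member of $C$.

A *quadratic certificate* is allowed only if no member of $C$ owns a one-sided pair. It consists of densities $\omega_i$, signs $\epsilon_i=\pm1$, and semialgebraic functions $\sigma_i:\Omega\to\{\pm1\}$. Put $t_i=\min u_i$ if $\epsilon_i=1$ and $t_i=\max u_i$ if $\epsilon_i=-1$, and put $\theta_i=\sigma_i\,\omega_i(u_i)\,du_i$. We require that $\sigma_i$ be locally constant on $\{u_i\neq t_i\}$ outside a closed semialgebraic set of codimension at least two. We also require that every dependent or independent pair in $C$ satisfy one of the following.

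- **(Q1)** Generically, $\theta_{i,x}$ and $\theta_{j,x}$ are independent of $y$, and $\epsilon_i\theta_{i,x}\theta_{i,y}=\epsilon_j\theta_{j,x}\theta_{j,y}$.
- **(Q2)** The utilities $u_i,u_j$ rank all profiles alike, $\epsilon_i=\epsilon_j$, and generically $\omega_i(u_i)\,du_i=\omega_j(u_j)\,du_j$.

For a linear certificate put $t_i=\min u_i$. In both cases let

$$K_i(t)=\int_{t_i}^t\omega_i(s)\,ds. \tag{4}$$

**Proposition 3:** Suppose every component has a certificate. Set $f_i=K_i$ for linear certificates and $f_i=\epsilon_iK_i^2/2$ for quadratic ones. Then $f$ is a continuous exact transformation.

**Proof:** These functions are continuous and, by the choice of $t_i$, strictly increasing. Each instance of (2) involves only one component, and it holds by definition for a linear certificate.

For a quadratic certificate, let $L_i=\sigma_iK_i(u_i)$. Since $K_i(t_i)=0$, the function $L_i$ is continuous outside a set of codimension at least two, and hence on a generic line in the direction $y$. Generically, $dL_i=\theta_i$ and $F_{i,x}=\epsilon_i\theta_{i,x}L_i$.

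Under (Q1), $\theta_{i,x}$ and $\theta_{j,x}$ equal constants $\gamma_i,\gamma_j$ on such a line, apart from finitely many points. The continuous function $\epsilon_i\gamma_iL_i-\epsilon_j\gamma_jL_j$ has derivative zero outside a finite set. It is constant, which is (2).

Under (Q2), $K_i(u_i)-K_j(u_j)$ is continuous and generically has zero differential, so it is constant. It vanishes at a profile where $u_i=t_i$, because $u_j=t_j$ there as well. Thus $F_i=F_j$, and (2) holds. ∎

## 3 DECIDING TRANSFORMABILITY

The following result rests on a converse of Proposition 3, with a bound on the size of the certificates.

**Theorem 1:** Consider algebraic games with no single-index group.

1. Such a game is transformable if and only if it has an exact transformation in which each $f_i$ is $K_i$ or $\pm K_i^2/2$, with $K_i$ as in (4) and $\omega_i$ controlled.
2. In any semialgebraic family of such games, the parameters of the transformable ones form a semialgebraic set. If the family is given by formulas with real algebraic coefficients, a quantifier-free description of this set can be computed.
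3. There is an algorithm that takes such a game, given by formulas with real algebraic coefficients, and decides whether it is transformable. If it is, the algorithm returns a transformation of the form in part 1.

**Proof:** Let $f$ be exact. By Proposition 2 we may assume that it is continuous. Fix a component $C$. Steps 1–3 show that $C$ has a controlled certificate, and Step 4 gives the procedure.

Call a point of $\Omega$ *ordinary* if $u_i\notin E_i$ there for all active $i$, and if every first partial derivative of a utility and every form $du_i\wedge du_j$ is either identically zero or nonzero there. The ordinary points are the complement of the zero set of a nonzero regular function.

Consider a pair active for $i$. Near an ordinary point, $u_i$ is a coordinate on the $y$-line through the point, and on this line (2) reads

$$f_i'(u_i)=\big(\text{const}+f_j'(u_j)\,u_{j,x}\big)/u_{i,x}. \tag{5}$$

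So $f_i'$ has a controlled germ if $f_j'$ has one. It also has one if the pair is one-sided, since the term in $f_j'$ is then absent.

Consequently, if some member of $C$ has a controlled germ of $f_i'$ at an ordinary point, then all members do. If this happens somewhere in every ball of ordinary points, then each $f_i'$, $i\in C$, is controlled on each interval of $u_i(A)\setminus E_i$. In that case $\omega_i=f_i'$ is a controlled linear certificate.

*Step 1. The local alternative.* We claim that either $C$ has a controlled linear certificate, or no member owns a one-sided pair and there are nonzero closed 1-forms $\theta_i$, $i\in C$, with the following properties.

- **(P1)** $\theta_i\wedge du_i=0$, and teammates have the same form.
- **(P2)** Write $a=(\xi,\eta)$, where $\xi$ collects the actions of the team of $i$. The $\xi$-components of $\theta_i$ are quotients of controlled regular functions of $\xi$ alone. The $\eta$-components are quotients of controlled regular functions of $\eta$ alone.
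- **(P3)** Each independent pair has a constant $c\ne0$ such that $\theta_{i,x}\theta_{i,y}=c\,\theta_{j,x}\theta_{j,y}$.

By (5), we may assume that no member owns a one-sided pair. Every member then has an independent pair. Work in an arbitrary ball of ordinary points, passing to smaller balls when necessary. It suffices to produce either one controlled germ of some $f_i'$ or the forms $\theta_i$.

Fix a team, let $w$ be the utility of one member, and write $F_k=g_k(w)$ for each member $k$. For a dependent pair of teammates $k,l$, the function $(g_k'-g_l')(w)\,w_x$ is constant on $y$-lines. Hence all the differences $g_k'-g_l'$ are controlled. Let $g$ be one of the $g_k$.

Take an independent pair of a member $k$ with a player $j$. Write (3) with $w,g_k$ in place of $u,f_i$, and fix the coordinates $(v,\zeta)$. The right side becomes a controlled function of $w$, because $f_j'(v)$ and $f_j''(v)$ are now constants. Therefore

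$$g''+\hat p\,g'\quad\text{is controlled}, \tag{6}$$

where $\hat p(w)$ is the corresponding restriction of $w_{xy}/(w_xw_y)$. If two choices of the member, the pair or the fixed values give different functions $\hat p$, subtraction yields a controlled germ of $g'$, and we are done.

Otherwise, all the ratios $w_{xy}/(w_xw_y)$ for these pairs equal one function $p(w)$. Solve $\ell''+p\ell'=0$ with $\ell'\neq0$, and set $L=\ell(w)$. Then $L_{xy}=0$ for every $x$ in $\xi$ and $y$ in $\eta$: either the pair is independent, or $w$ ignores one of its coordinates. Thus $L=X(\xi)+Y(\eta)$ near a point $(\xi_0,\eta_0)$. Choosing $x$ in $\xi$ and $y$ in $\eta$ on which $w$ depends, we obtain

$$L_s=L_y(\xi_0,\eta_0)\,\frac{w_s}{w_y}(\xi,\eta_0)\ \ (s\text{ in }\xi),\qquad L_s=L_x(\xi_0,\eta_0)\,\frac{w_s}{w_x}(\xi_0,\eta)\ \ (s\text{ in }\eta). \tag{7}$$

These formulas extend $dL$ to a form on $\Omega$ satisfying (P2). By analytic continuation it is closed and satisfies (P1).

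Do this for every team. Denote the functions and forms by $L_i$ and $\theta_i$, and write locally $F_i=h_i(L_i)$. For an independent pair, the equation $F_{i,xy}=F_{j,xy}$ becomes

$$h_i''(L_i)=R\,h_j''(L_j),\qquad R=\frac{L_{j,x}L_{j,y}}{L_{i,x}L_{i,y}}. \tag{8}$$

If $R$ is constant for every independent pair, then (P3) holds and the claim is proved. Suppose instead that some $R$ is not constant. Since $dF_i=h_i'(L_i)\theta_i$, it suffices to show that $h_i'(L_i)$ or $h_j'(L_j)$ has a controlled germ.

This is clear if $h_i''\equiv0$, so assume that neither second derivative vanishes. Fixing $(u_j,\zeta)$ in (8) shows that $h_i''(L_i)$ is a controlled function of $u_i$. Differentiating and dividing by $L_{i,x}$ shows that $h_i'''(L_i)$ is controlled. The same holds for $j$.

Each of the four factors of $R$ is independent of $x$ or of $y$, so $\partial_x\partial_y\log|R|=0$. Applying $\partial_x\partial_y\log|\cdot|$ to (8), and then using (8) again, gives

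$$\frac{(\log|h_i''|)''}{h_i''}(L_i)=\frac{(\log|h_j''|)''}{h_j''}(L_j).$$

The functions $L_i,L_j$ are independent, so both sides equal a constant $c_0$. Integration gives

$$h_k'''/h_k''=c_0h_k'+c_k\qquad(k=i,j). \tag{9}$$

If $c_0\neq0$, then (9) shows that $h_i'(L_i)$ is controlled. If $c_0=0$ and some $c_k\ne0$, then $h_k''-c_kh_k'$ is constant, so $h_k'(L_k)$ is controlled. The three constants cannot all vanish, because $R$ would then be constant. This proves the claim.

*Step 2. Continuation across the exceptional values.* From now on assume that the forms $\theta_i$ exist. Add to the definition of an ordinary point that they are analytic and nonzero there. We claim that, outside a closed semialgebraic set $Z$ of codimension at least two, every $F_i$, $i\in C$, is analytic and

$$dF_i=\beta_i\theta_i,\qquad d\beta_i=\alpha_i\theta_i, \tag{10}$$

where $\beta_i$ is meromorphic and $\alpha_i$ is a single constant on all of $\Omega\setminus Z$.

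Fix $i$ and an independent pair $(x,y)$ of $i$ with $j$. Near an ordinary point write $\theta_k=dL_k$ and $F_k=h_k(L_k)$. By (P2) and (P3),

$$c\,h_i''(L_i)=h_j''(L_j). \tag{11}$$

Both sides are constant, by independence. So near an ordinary point $F_i$ is a nonconstant polynomial of degree at most two in $L_i$. We must show that this polynomial does not change across $u_i^{-1}(E_i)$.

First, *$u_i$ is not constant on any slice of $\Omega$ obtained by fixing $\xi$ or by fixing $\eta$.* Suppose that $u_i(\xi^*,\cdot)\equiv e$; the other case is symmetric. Take an ordinary point $(\xi^1,\eta^1)$ and put $\xi(\tau)=\xi^*+\tau(\xi^1-\xi^*)$. Then

$$u_i(\xi(\tau),\eta)-e=\tau^m b(\tau,\eta),$$

with $m\geq1$, $b$ analytic and $b(0,\cdot)\not\equiv0$. Move $\eta^1$ slightly so that $b(0,\eta^1)\ne0$. The points $(\xi(\tau),\eta^1)$ are ordinary for all small $\tau>0$, and along them

$$|\theta_i(\partial_\tau)|=|\theta_{i,y}(\eta^1)|\,\Big|\frac{\partial_\tau u_i}{u_{i,y}}\Big|\geq\frac{\delta}{\tau}$$

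for some $\delta>0$. A primitive of $\theta_i$ along this segment is therefore unbounded. By analytic continuation along the segment, $F_i$ is one nonconstant polynomial in that primitive. This contradicts the boundedness of $F_i$.

Now let $W\subset\Omega$ be a semialgebraic analytic hypersurface on which $u_i$ is constant. A nonzero regular function of $\xi$ alone cannot vanish on an open piece of $W$. If it did, a dimension count would show that the piece contains an open subset of a slice $\xi=\xi^*$, and $u_i$ would be constant on that slice. The same holds for $\eta$.

By (P2), it follows that at a generic point of $W$ the form $\theta_i$ is analytic and $\theta_{i,x}\theta_{i,y}\ne0$. Near such a point $u_i$ is a nonconstant analytic function of a primitive $L_i$. Thus $W$ is locally a level set of $L_i$, transverse to both the $x$-lines and the $y$-lines.

Second, *$u_j$ is not constant on any open piece of $W$.* If it were, the preceding argument would apply to $j$ as well. Near a generic point of the piece, put

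$$\kappa=\frac{\theta_{j,x}}{\theta_{i,x}}=\frac{\theta_{i,y}}{c\,\theta_{j,y}}.$$

The last expression is independent of $x$, by (P2). At points of $W$ both forms annihilate the tangent space, so $\theta_j=\kappa\theta_i$ and $c\kappa^2=1$ there. Since the $x$-lines cross $W$, the function $\kappa$ is constant on a neighborhood. The closed form $\theta_j-\kappa\theta_i$ has no $x$-component, so its coefficients are independent of $x$. They vanish at points of $W$, and hence on a neighborhood. This contradicts the independence of the pair.

We can therefore choose a closed semialgebraic $Z$ of codimension at least two such that $(u_i^{-1}(E_i)\cap\Omega)\setminus Z$ is an analytic hypersurface on which $\theta_i$ is analytic, $\theta_{i,x}\theta_{i,y}\neq0$, and $u_j\notin E_j$. Near one of its points, $F_j$ is analytic. On the two sides, $F_i=Q_\pm(L_i)$ for polynomials $Q_\pm$.

By (1), the functions $Q_\pm'(L_i)\theta_{i,x}-F_{j,x}$ take the same constant value on their respective halves of the $y$-line through the point. Both are analytic across the point, and $L_i$ is a coordinate on the line. So $Q_+'=Q_-'$, and continuity gives $Q_+=Q_-$.

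Thus $F_i$ is analytic on $\Omega\setminus Z$. Take the union of the sets $Z$ over $i\in C$; the complement remains connected. On it, $\beta_i=F_{i,x}/\theta_{i,x}$ is meromorphic, and (10) extends from a neighborhood of one ordinary point by analytic continuation. By (11), $c\alpha_i=\alpha_j$ for each independent pair.

*Step 3. Construction of the certificate.* If some $\alpha_i=0$, then $\beta_i$ is constant. So $f_i'(u_i)=\beta_i\theta_{i,x}/u_{i,x}$ has a controlled germ at every ordinary point, and we obtain a controlled linear certificate.

Suppose next that teammates $i,j$ have $\alpha_i\ne\alpha_j$, and take a dependent pair of theirs. On a $y$-line, $(\beta_i-\beta_j)\theta_{i,x}$ is constant by (2), and $\alpha_j\beta_i-\alpha_i\beta_j$ is constant by (10). Solving these two equations shows that $\beta_i$ is controlled on the line. Again $f_i'$ has a controlled germ at every ordinary point, and we obtain a controlled linear certificate.

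In the remaining case the $\alpha_i$ are nonzero and agree within teams. Multiply $\theta_i$ by $\sqrt{|\alpha_i|}$. This preserves (P1)–(P3), with new constants $c$, and makes $\alpha_i=\epsilon_i\in\{\pm1\}$. Put $L_i=\epsilon_i\beta_i$. After adding a constant to $f_i$, (10) gives

$$dL_i=\theta_i,\qquad F_i=\epsilon_iL_i^2/2\qquad\text{on }\Omega\setminus Z. \tag{12}$$

A meromorphic function with analytic square is analytic, by unique factorization of convergent power series. So $L_i$ is analytic on $\Omega\setminus Z$.

By (12) and continuity, $\epsilon_if_i\ge0$. The function $k_i=\epsilon_i\sqrt{2\epsilon_if_i}$ is continuous and strictly increasing on $u_i(A)$, and can vanish only at the endpoint $t_i$ determined by $\epsilon_i$. Let $\omega_i=k_i'$ outside a finite set. It is integrable because $k_i$ is bounded and monotone. At ordinary points, (12) gives

$$\theta_i=\epsilon_i\operatorname{sign}(L_i)\,\omega_i(u_i)\,du_i .$$

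Hence $\omega_i(u_i)=|\theta_{i,x}/u_{i,x}|$, and $\omega_i$ is a controlled density.

Let $\sigma_i=1$ on the closure of the set of ordinary points where $\theta_{i,x}/u_{i,x}>0$, and let $\sigma_i=-1$ elsewhere. This function is controlled. On $\{u_i\ne t_i\}\setminus Z$ it equals $\epsilon_i\operatorname{sign}(L_i)$, so it is locally constant there.

An independent pair satisfies (Q1), by (P2), (P3) and $c\epsilon_i=\epsilon_j$. For a dependent pair we have $\theta_i=\theta_j$ and $\epsilon_i=\epsilon_j$. Then $L_i-L_j$ is a constant $\gamma$, and $F_{i,x}-F_{j,x}=\epsilon_i\gamma\theta_{i,x}$. If $\gamma\neq0$, then (2) gives (Q1). If $\gamma=0$, then $k_i(u_i)=k_j(u_j)$, which gives (Q2). So $C$ has a controlled quadratic certificate. Together with Proposition 3, this proves part 1.

*Step 4. The procedure.* We have shown that $\Gamma$ is transformable if and only if every component has a certificate defined by formulas of length at most a computable bound. Up to renaming variables and changing real constants, there are finitely many such formulas, and they can be listed.

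For each choice of formulas, the assertion that they define a certificate is first-order in their constants and in the coefficients of $\Gamma$. Indeed, derivatives, dimension and generic validity are all first-order notions. So is integrability of a density: by Puiseux expansion, a semialgebraic $\omega$ is integrable near $e$ exactly when $(t-e)\omega(t)\to0$ as $t\to e$. The types of the pairs are also determined by first-order conditions, and there are finitely many possibilities for them.

Transformability is thus equivalent to one computable first-order formula in the coefficients of the game. Quantifier elimination proves part 2. For a game with algebraic coefficients, it also decides the formula and, when the formula is true, finds algebraic constants for the certificates. Proposition 3 then supplies the transformation. This proves part 3. ∎

The quadratic form is needed. On $[1/2,2]^2$, take

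$$u_1=-xy-\frac1{xy},\qquad u_2=-xy^2-\frac1{xy^2}.$$

The utilities $F_1=-2\log^2(xy)$ and $F_2=-\log^2(xy^2)$ come from an exact transformation. Step 2 applies with $L_1=\log(xy)$ and $L_2=\log(xy^2)$. So for any continuous exact $f$, the function $F_1$ is a polynomial of degree at most two in $L_1$. That polynomial must be even, since $u_1=-2\cosh L_1$. Hence $f_1'$ is not semialgebraic.

## 4 LIMITS OF THE PROCEDURE

Transformability is decidable when all action sets are finite, and in the setting of Theorem 1. The next result shows that mixing finite and continuous action sets destroys decidability.

**Theorem 2:** There is an integer $k$ for which the following problem is undecidable. The input is a two-player game with $A_1=[0,1]$ and $A_2=\{1,\dots,k\}$, together with an ordinal potential for it. For each action of player 2, the utilities and the potential are affine in the action of player 1, with rational coefficients. The question is whether the game is transformable.

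**Proof:** We use the modified Post correspondence problem in the following form. There is a fixed list of pairs of binary words $(p_b,q_b)$, $1\le b\le m$, for which it is undecidable, given an initial pair $(p_0,q_0)$, whether

$$p_0p_{b_1}\cdots p_{b_r}=q_0q_{b_1}\cdots q_{b_r}$$

for some $r\geq0$ and $b_1,\dots,b_r\in\{1,\dots,m\}$. This is the reduction of [12, Section 8.5] applied to a universal Turing machine, in which only the initial pair depends on the input.

We first pass to matrices, by a device familiar from probabilistic automata [13]. Encode a pair of words $(p,q)$ by the positive integers $X,Y$ with binary expansions $1p,1q$, and let $\nu=(X^2,XY,Y^2,X,Y,1)$. Appending $(p_b,q_b)$ multiplies $\nu$ by a fixed nonnegative integer matrix $M_b$ with no zero row. Let $\rho\in(0,1]^6$ be the vector of the initial pair divided by its largest entry. Since $\nu_1+\nu_3-2\nu_2=(X-Y)^2$, the instance has no match if and only if

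$$\nu_1+\nu_3>2\nu_2\quad\text{for every }\nu=M_{b_1}\cdots M_{b_r}\rho,\ r\geq0. \tag{13}$$

Next we express (13) through self-similar functional equations of the kind studied by de Rham [14]. Write $\simeq$ for equality up to an additive constant. Let $s_b(x)=(x+b)/(m+1)$ for $0\le b\le m$, and let $B$ be $m+1$ times the largest row sum of any $M_b$. We seek strictly increasing functions $G_0,\dots,G_7$ on $[0,1]$ such that, with $G=(G_1,\dots,G_6)$,

$$\begin{aligned}
(m+1)\,G_0\circ s_b&\simeq G_0 &&(0\le b\le m),\\
G_l(s_0(x))&\simeq G_0(\rho_lx) &&(1\le l\le6),\\
B\,G\circ s_b&\simeq M_bG &&(1\le b\le m),\\
G_1+G_3&\simeq2G_2+G_7 .
\end{aligned} \tag{14}$$

Suppose (14) has such a solution. The first line gives $G_0$ equal increments on all $(m+1)$-adic intervals of equal length. By monotonicity, $G_0$ is affine with some slope $z>0$. The next two lines give, for $b_1,\dots,b_r\geq1$,

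$$G\circ s_{b_1}\circ\cdots\circ s_{b_r}\circ s_0(x)\simeq zx\,B^{-r}M_{b_1}\cdots M_{b_r}\rho .$$

Since $G_7$ is strictly increasing, (13) follows.

Conversely, assume (13). The intervals $s_{b_1}\circ\cdots\circ s_{b_r}\circ s_0((0,1))$, with $b_1,\dots,b_r\geq1$, are disjoint and cover almost all of $[0,1]$. On each of them define $G'=(m+1)^{r+1}B^{-r}M_{b_1}\cdots M_{b_r}\rho$. Its entries are positive and at most $m+1$. Its integral $G$, together with $G_0(x)=x$ and $G_7=G_1+G_3-2G_2$, is a strictly increasing solution of (14).

Each side of each scalar equation in (14) is a nonempty sum of strictly increasing terms. By naming partial sums as new unknowns, we can rewrite the system using only equations of the form $S_1+S_2\simeq S_3$. Here an equation $S\simeq S'$ is replaced by $S+S\simeq T$ and $S+S'\simeq T$, with $T$ new. Now regard the unknowns, after rescaling their arguments and adding constants, as restrictions of one strictly increasing function $\phi$ to disjoint closed subintervals of $[0,1]$. We obtain an equivalent system

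$$\phi\circ\lambda_{1j}+\phi\circ\lambda_{2j}\simeq\phi\circ\lambda_{3j}\qquad(0\le j<J). \tag{15}$$

The $\lambda_{lj}:[0,1]\to[0,1]$ are strictly increasing rational affine maps, and $J$ does not depend on the instance.

It remains to build the game. Let $\mu_{lj}(x)=2l+(j+x)/J$ for $l=1,2,3$, and choose distinct even integers $e_{lj}\geq4$. We describe each action $y$ of player 2 by the pair $(u_1(x,y),u_2(x,y))$. The first four actions are

$$(0,\ x),\qquad(2+2x,\ x+\tfrac12),\qquad(3+2x,\ x+2),\qquad(6+2x,\ x+\tfrac52). \tag{16}$$

For each $l,j$ there are two more,

$$(\lambda_{lj}(x),\ x+e_{lj}),\qquad(\mu_{lj}(x),\ x+e_{lj}). \tag{17}$$

Thus $k=4+6J$. An ordinal potential is given by $V(x,1)=0$ and $V(x,y)=u_2(x,y)$ for $y>1$.

By (1), a transformation $(\phi,\psi)$ is exact if and only if there is one function $h$ on $[0,1]$ such that

$$\psi(u_2(x,y))\simeq\phi(u_1(x,y))+h(x)\quad\text{for every }y. \tag{18}$$

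Assume (18). The actions (17) give $\phi\circ\mu_{lj}\simeq\phi\circ\lambda_{lj}$. For $0\le x\le\frac12$, the first two actions in (16) and the last two give, respectively,

$$h(x+\tfrac12)-h(x)\simeq\phi(2+2x),\qquad h(x+\tfrac12)-h(x)\simeq\phi(6+2x)-\phi(4+2x). \tag{19}$$

So $\phi(2+t)+\phi(4+t)\simeq\phi(6+t)$ on $[0,1]$. Restricting $t$ to $[j/J,(j+1)/J]$ gives (15).

Conversely, let $\phi$ be a strictly increasing solution of (15). Extend it to a strictly increasing function on $[0,8]$ with $\phi\circ\mu_{lj}\simeq\phi\circ\lambda_{lj}$, by joining these copies end to end on each interval $[2l,2l+1]$. For $0\le x\le\frac12$ set

$$h(x)=x,\qquad h(x+\tfrac12)=x+\tfrac12+\phi(2+2x)-\phi(2).$$

Then $h$ is strictly increasing and (19) holds. Equation (18) prescribes $\psi$, up to a constant, as a bounded strictly increasing function on the range of each $u_2(\cdot,y)$. These ranges overlap only for the first two actions, for the next two, and for the two actions in (17) with the same $l,j$. By (19) and the construction of $\phi$, the prescriptions agree up to constants on the overlaps. They can therefore be joined into one strictly increasing $\psi$.

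Hence the game is transformable exactly when the correspondence instance has no match. ∎

Our last result shows that single-index groups must be excluded from part 2 of Theorem 1.

**Theorem 3:** For $s\geq2$, let $T=s+\frac14$, and let three players choose $a_i\in[-T/3,T/3]$. Put $w=a_1+a_2+a_3$ and

$$u_1=-w^2,\qquad u_2=-(w-1)^2,\qquad u_3=P(w-s),\qquad P(t)=-t^4+t^3-t^2-\tfrac{t}{25}.$$

This game is not transformable when $s$ is an integer, and is transformable when $s-\frac12$ is an integer. In particular, the set of $s$ for which it is transformable is not semialgebraic.

**Proof:** Suppose that $s$ is an integer and $f$ is exact. Regard each $F_i$ as a bounded function of $w$. By (1), the differences $F_i-F_1$ satisfy Cauchy's equation locally, up to constants, and so are affine on $(-T,T)$. Write $F_2\simeq F_1+cw$ and $F_3\simeq F_1+c'w$.

The function $\pi=F_1+cw^2/2$ is symmetric about $0$, because $F_1$ is, and about $1$, because $F_2$ is. It is therefore even and 2-periodic on $(-T,T)$, and so symmetric about $s$. Hence

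$$F_3(s+t)-F_3(s-t)=2t(c'-cs)\qquad(0<t<\tfrac14).$$

This has constant sign, whereas $P(t)-P(-t)=2t(t^2-\frac1{25})$ changes sign at $t=\frac15$. That is a contradiction.

Now let $s-\frac12$ be an integer. The polynomial $P$ is strictly concave, $|P'|<1$ on $[-\frac14,\frac14]$, and $P(-\frac14)<P(\frac14)$. Put $\Psi(w)=s-P'(w-s)/2$ for $|w-s|\le\frac14$. Extend $\Psi$ to an increasing homeomorphism of $[s-\frac12,s+\frac12]$. Then extend it to $\mathbb R$ by requiring $\Psi(n+t)+\Psi(n-t)=2n$ for all integers $n$. Let $U'=-\Psi$, and set

$$F_1=U(w),\qquad F_2=U(w)+w,\qquad F_3=U(w)+sw .$$

These utilities have the exact potential $U(w)+a_2+sa_3$. The first two are strictly concave in $w$ and symmetric about $0$ and $1$, so they are strictly increasing functions of $u_1$ and $u_2$.

On $[s-\frac14,T]$ we have $F_3\simeq u_3/2$, and both functions attain their minimum over this interval at its left endpoint. On $[-T,s-\frac14]$ both are strictly increasing in $w$. So $F_3$ is a strictly increasing function of $u_3$. ∎

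## 5 CONCLUSIONS

The procedure sought in [2] exists for algebraic games with no single-index group. It decides whether increasing transformations can produce an exact potential, and it returns continuous ones in closed form when they can. No such decision procedure exists for all ordinal potential games on compact action sets, even when the utilities are given by finitely many rational affine functions.

Three matters remain open. Theorem 3 rules out a finite polynomial test for single-index groups, but it does not settle whether their transformability is decidable. Our procedure relies on quantifier elimination, and we make no claim about its efficiency as the number of players or the degree grows. Finally, utilities that are not semialgebraic, such as a logarithmic data rate minus a linear power cost, fall outside Theorem 1.
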